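# Sharp Guarantees and Exact Algorithms for Constrained Assortment Optimization under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider assortment optimization under the nested logit model with a constraint in each nest. The dissimilarity parameters are at most $\gamma\le 1$, a customer who enters a nest always buys, and any nest may be left empty. Gallego and Topaloglu (2014) obtain a performance guarantee of $\alpha$ from a short list of $\alpha$-approximate solutions to a parametric linear problem. We show that the correct guarantee is $\alpha^\gamma$. Without any list, an $\alpha$-approximation algorithm for linear objectives yields the guarantee $(1+\epsilon)\alpha^\gamma$. The exponent is best possible for constraints closed under taking subsets. The factor $1+\epsilon$ cannot be removed unless P = NP, even under totally unimodular constraints. We then solve the problem with space constraints exactly when the space requirements are integers no larger than $\Delta$. With $m$ nests of $n$ products, this takes $\mathrm{poly}(m,n)\,\Delta^{O(\log\log\Delta)}$ operations, whatever the revenues and preference weights. For arbitrary space requirements, $\mathrm{poly}(m,n)\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$ operations suffice to earn at least the optimal expected revenue while using at most $1+\epsilon$ times each capacity.

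---

A firm that chooses which products to offer must account for substitution between them. The nested logit model of Williams (1977) and McFadden (1978) does so by grouping similar products into nests. A customer picks a nest and then one of the products offered in it. When the nests are stores, sales channels or categories, each of them typically has its own rules on what can be offered.

Gallego and Topaloglu (2014) reduce the resulting optimization problem to a linear problem in each nest, with an objective that depends on one parameter. Their reduction needs a short list of assortments that contains a good solution for every value of the parameter. It gives an optimal assortment under cardinality constraints and approximate ones under space constraints. In this paper, we determine exactly how much is lost in this reduction, and we remove the need for a list. We also show that the lists needed for exact optimization under space constraints are much shorter than general results on dynamic programs suggest.

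**Main Contributions.** There are $m$ nests with $n$ products each. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, has no internal no purchase option, and may be left empty.

Our first result concerns arbitrary constraints. If linear objectives can be approximated within a factor $\alpha_i$ in nest $i$, then the expected revenue can be approximated within $(1+\epsilon)\max_i\alpha_i^{\gamma_i}$ (Theorem 4). For constraints closed under taking subsets, we prove a converse (Proposition 5). With a common dissimilarity parameter $\gamma$, the best factor for the assortment problem is therefore the best factor for the linear problem raised to the power $\gamma$, up to $1+\epsilon$. In particular, totally unimodular constraints in each nest admit a fully polynomial approximation scheme. We show that this case is NP-hard with a single nest, for every fixed rational $\gamma\in(0,1)$ (Proposition 6).

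Our second result extends exact optimization from cardinality constraints to space constraints. If the space requirements are positive integers no larger than $\Delta$, then a linear program with $1+m$ variables and $mn^2\Delta^{O(\log\log\Delta)}$ constraints gives an optimal assortment (Theorem 13). For every constant $\Delta$, this matches the $O(mn^2)$ size that Gallego and Topaloglu (2014) obtain for unit requirements. For arbitrary requirements, we obtain at least the optimal expected revenue with $1+\epsilon$ times the space (Theorem 14). The exact result extends to finite price menus and to a capacity shared by the nests (Theorem 15).

**Related Literature.** Davis et al. (2014) solve the unconstrained problem. Xie (2016) gives a combinatorial algorithm for cardinality constraints in each nest. Feldman and Topaloglu (2015) treat a constraint across nests, exactly for cardinality and within a factor of four for space. Désir et al. (2022) and Segev (2022) give fully polynomial approximation schemes for capacitated problems, the latter for more general model parameters than ours. These schemes are designed for knapsack constraints, and they give up a fraction of the revenue. Alfandari et al. (2021) and Pham and Mai (2026) develop exact branching methods for hard variants, without running time bounds of the kind proved here. Under the multinomial logit model, totally unimodular constraints can be handled exactly; see Sumida et al. (2021).

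Calling a linear optimization routine on a grid of objectives is a known device for nonlinear functions of a few linear forms; see Nikolova (2010) and Mittal and Schulz (2013). What we add to it is the sharp exponent. Our hardness proof adapts an idea of Matsui (1996), who places binary solutions on a parabola.

Our exact algorithm rests on counting the breakpoints of a parametric knapsack problem; Nemesch et al. (2025) survey such questions. With large weights, the count can be exponential in the square root of the number of variables (Carstensen 1983a). Eben-Chaime (1996) gives an algorithm whose running time is proportional to the count, and Holzhauser and Krumke (2017) give approximate lists. The bound of Gusfield (1980) for parametric shortest paths, combined with a standard proximity argument, gives $n^2\Delta^{O(\log\Delta)}$ breakpoints. The logarithmic exponent in Gusfield's bound is necessary for general networks (Carstensen 1983b). We reduce it to $\log\log\Delta$ for knapsack problems. The ingredients are Gusfield's halving argument, the use of sunflowers to find equal subset sums by Erdős and Sárközy (1992), the linear algebra approach to traces of Frankl and Pach (1983), and sampling in the style of Clarkson and Shor (1989).

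**Organization.** Section 1 states the problem and Section 2 recalls how candidates are combined. Section 3 sharpens the reduction, and Section 4 applies it to general constraints. Section 5 proves the counting bound. Section 6 applies this bound to space constraints, and Section 7 adds prices and a shared capacity. Section 8 concludes.

## 1 Problem Formulation

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Product $j\in[n]$ in nest $i\in[m]$ has preference weight $v_{ij}>0$ and revenue $r_{ij}>0$. The no purchase option has weight $v_0>0$, and $\gamma_i\in(0,1]$. For $S\subseteq[n]$, let

$$V_i(S)=\sum_{j\in S}v_{ij},\qquad R_i(S)=\frac{\sum_{j\in S}v_{ij}r_{ij}}{V_i(S)},$$

with $R_i(\emptyset)=0$. The feasible assortments in nest $i$ form a family $\mathcal C_i$ that contains $\emptyset$. The problem is

$$Z^*=\max_{S_1\in\mathcal C_1,\dots,S_m\in\mathcal C_m}\Pi(S_1,\dots,S_m),\qquad \Pi(S_1,\dots,S_m)=\frac{\sum_iV_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\s_iV_i(S_i)^{\gamma_i}},\tag{1}$$

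where both sums run over the nests. Under *space constraints*, $\mathcal C_i=\{S:\sum_{j\in S}w_{ij}\le c_i\}$, with $w_{ij}>0$. A performance guarantee of $\beta$ means an expected revenue of at least $Z^*/\beta$.

Let $r_{\min}$ and $r_{\max}$ be the smallest and largest revenues. The parametric objective in nest $i$ is

$$p_i(S,u)=\sum_{j\in S}v_{ij}(r_{ij}-u)=V_i(S)\,(R_i(S)-u).$$

We count an arithmetic operation, a comparison or an evaluation of $x^{\gamma_i}$ as one operation. Powers are needed only to combine the candidate assortments, not to generate them.

## 2 Choosing Among Candidate Assortments

Suppose that each nest $i$ has a list $\mathcal A_i$ of assortments. A *combination* takes one assortment from each list. Consider the linear program

$$\min\Big\{z:\ v_0z\ge\sum_iy_i,\quad y_i\ge V_i(S)^{\gamma_i}(R_i(S)-z)\ \ \forall S\in\mathcal A_i,\ i\in[m]\Big\}.\tag{2}$$

**Lemma 1** (Gallego and Topaloglu 2014, Lemma 1 and Theorem 2). *The optimal value $\hat z$ of (2) is the largest expected revenue of a combination. It is attained by choosing, in each nest, a maximizer of $V_i(S)^{\gamma_i}(R_i(S)-\hat z)$ over $\mathcal A_i$.*

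Solving (2) amounts to finding the root of a piecewise linear function. This takes $O(A\log A)$ operations when the lists have $A$ members in total (Xie 2016). The task is thus to construct good lists.

## 3 The Quality of Candidate Assortments

The next lemma strengthens Lemma 3 of Gallego and Topaloglu (2014), from which we take the choice of $u^*$.

**Lemma 2.** *Fix a nest and drop its index. Suppose that $R(S^*)>z\ge0$, and let $u^*=\gamma z+(1-\gamma)R(S^*)$. Let $\alpha,\theta\ge1$ and $u^*/\theta\le u\le u^*$. If $\alpha\,p(S,u)\ge p(S^*,u)$, then*

$$\alpha^\gamma\,V(S)^\gamma\,(\theta R(S)-z)\ \ge\ V(S^*)^\gamma\,(R(S^*)-z).$$

*Proof.* We have $p(S^*,u)\ge p(S^*,u^*)=\gamma V(S^*)(R(S^*)-z)>0$, so $S\neq\emptyset$. Let $t=V(S^*)/(\alpha V(S))$. The hypothesis gives $R(S)\ge u+\gamma t(R(S^*)-z)$. Since $\theta u\ge u^*$ and $\theta\ge1$,

$$\theta R(S)-z\ \ge\ (1-\gamma+\gamma t)(R(S^*)-z)\ \ge\ t^\gamma(R(S^*)-z).$$

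The last step is the inequality between weighted arithmetic and geometric means. Multiplying by $\alpha^\gamma V(S)^\gamma$ gives the result. □

We now add this inequality over the nests. For later use, we compare with an arbitrary assortment and do not require the candidates to be feasible.

**Theorem 3.** *Let $z=\Pi(S_1^*,\dots,S_m^*)$ for some assortment, and let $\theta,\alpha_1,\dots,\alpha_m\ge1$. Suppose that each list $\mathcal A_i$ contains $\emptyset$. Suppose also that, for each $i$ and $u^*\in[z,r_{\max}]$, there are $u\in[u^*/\theta,u^*]$ and $S\in\mathcal A_i$ with $\alpha_i\,p_i(S,u)\ge p_i(S_i^*,u)$. Then some combination has expected revenue at least $z/(\theta\beta)$, where $\beta=\max_i\alpha_i^{\gamma_i}$.*

*Proof.* If $R_i(S_i^*)\le z$, take $S_i=\emptyset$. Otherwise, the point $u^*$ of Lemma 2 lies in $[z,r_{\max}]$, and we let $S_i$ be the candidate for this point. In both cases,

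$$\beta\,V_i(S_i)^{\gamma_i}(\theta R_i(S_i)-z)\ \ge\ V_i(S_i^*)^{\gamma_i}(R_i(S_i^*)-z).$$

The right sides add up to $v_0z$. Hence

$$\theta\beta\sum_iV_i(S_i)^{\gamma_i}R_i(S_i)\ \ge\ z\Big(v_0+\beta\sum_iV_i(S_i)^{\gamma_i}\Big)\ \ge\ z\Big(v_0+\sum_iV_i(S_i)^{\gamma_i}\Big).\qquad\square$$

With $\theta=1$, this replaces $\alpha$ by $\alpha^{\max_i\gamma_i}$ in Theorem 4 of Gallego and Topaloglu (2014), once the empty assortment is added to the lists. For example, their factor of two for space constraints becomes $\sqrt2$ when all $\gamma_i\le1/2$.

## 4 General Constraints

An *$\alpha$-approximation algorithm for linear objectives* over $\mathcal C$ takes real profits $p_1,\dots,p_n$ and returns a set in $\mathcal C$ whose total profit is at least $1/\alpha$ times the maximum. If $\mathcal C$ is closed under taking subsets, it is enough to handle nonnegative profits.

### 4.1 A Guarantee without Parametric Optimization

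Let $g$ be the minimum of $1$ and all the $v_{ij}$, and let $Z_0=r_{\min}\,g/(v_0+g)$. Every nonempty assortment has expected revenue at least $Z_0$. The quantity $\log(r_{\max}/Z_0)$ is polynomial in the input size.

**Theorem 4.** *Suppose that each nest $i$ has an $\alpha_i$-approximation algorithm for linear objectives, and let $\epsilon\in(0,1]$. With $O(\epsilon^{-1}\log(2r_{\max}/Z_0))$ calls to each algorithm and one solution of (2), we obtain a feasible assortment with performance guarantee $(1+\epsilon)\max_i\alpha_i^{\gamma_i}$.*

*Proof.* We may assume that $Z^*>0$, so that $Z^*\ge Z_0$. Consider the points $u=r_{\max}(1+\epsilon)^{-k}$ for $k=0,1,\dots$, ending with the first that is at most $Z_0$. At each point, call the algorithm for nest $i$ with profits $v_{ij}(r_{ij}-u)$. Let $\mathcal A_i$ consist of the outputs and $\emptyset$. For every $u^*\in[Z^*,r_{\max}]$, one of the points lies in $[u^*/(1+\epsilon),u^*]$. Apply Theorem 3 with $\theta=1+\epsilon$, followed by Lemma 1. □

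Thus, there is a fully polynomial approximation scheme whenever the linear problems are polynomially solvable. This covers totally unimodular, matching and matroid intersection constraints in each nest, however many breakpoints their parametric versions have.

### 4.2 Sharpness

We first show that the exponent cannot be improved.

**Proposition 5.** *Fix $\gamma\in(0,1]$ and $\epsilon>0$, and let $\mathcal C$ be closed under taking subsets. One call to an algorithm with performance guarantee $\beta$ for a single nest with constraint $\mathcal C$ and parameter $\gamma$ gives a $(1+\epsilon)^{1+1/\gamma}\beta^{1/\gamma}$-approximation for linear objectives over $\mathcal C$.*

*Proof.* Take nonnegative profits, and let $\bar p$ be the largest profit of a feasible singleton. We may assume that $\bar p>0$. Set $r_j=1$, $v_j=p_j+\epsilon\bar p/n$ and $v_0=\max\{1,V([n])\}/\epsilon$. Then

$$V(S)^\gamma/(1+\epsilon)\le v_0\Pi(S)\le V(S)^\gamma$$

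for every $S$. For the returned set $\hat S$, the optimal profit is therefore at most $((1+\epsilon)\beta)^{1/\gamma}V(\hat S)$. Since $V(\hat S)\le(1+\epsilon)\max\{\sum_{j\in\hat S}p_j,\bar p\}$, the better of $\hat S$ and the best singleton suffices. □

We next show that an exact algorithm for linear objectives does not yield an exact algorithm for (1). Suppose that certain pairs of products cannot be offered together, and that these pairs form a bipartite graph. Such constraints are totally unimodular.

**Proposition 6.** *For every fixed rational $\gamma\in(0,1)$, problem (1) is NP-hard with one nest whose feasible assortments are the independent sets of a bipartite graph.*

*Proof.* We reduce from deciding whether a graph $H$ on $[h]$ has an independent set of size $k\geq 1$.

*Step 1: a quadratic test.* For $a,b\in\{0,1\}^h$, let $A=\sum_i4^ia_i$ and $B=\sum_i4^ib_i$. Define $X=(h+1)(A+B)$ and

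$$Y=(h+1)^2\Big(4\sum_{i\ne j}4^{i+j}a_ib_j+2\sum_i16^i(a_i+b_i)\Big)+k-\sum_ia_i+\sum_{ij\in E(H),\,i<j}a_ib_j.$$

The expression in large parentheses exceeds $(A+B)^2$ by $2\sum_i16^i(a_i-b_i)^2-(A-B)^2$. This integer is zero if $a=b$. If $i$ is the largest index at which $a$ and $b$ differ, it is at least $(2-16/9)16^i>0$. Hence $Y-X^2\ge(h+1)^2-h>0$ when $a\neq b$.

When $a=b$, the value $Y-X^2$ is $k$, minus the number of chosen vertices, plus the number of edges between them. Deleting an endpoint of each such edge leaves an independent set. So $H$ has an independent set of size $k$ exactly when $Y\le X^2$ for some $(a,b)$.

*Step 2: linearization.* Let $\bar b_j=1-b_j$. For $i\ne j$, replace $a_ib_j$ by $a_i-t_{ij}$, where $t_{ij}$ is binary, $t_{ij}\le a_i$ and $t_{ij}\le\bar b_j$. The coefficients of the terms $a_ib_j$ are positive, so minimizing over $t$ recovers the original $Y$. Now $X$ and $Y$ are integer affine functions of a vector $\xi=(a,\bar b,t)$ of $q$ binary variables. All constraints have the form $\xi_e\le\xi_f$.

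Create products $e^0$ and $e^1$ for each variable $\xi_e$. Let $e^1$ conflict with $e^0$, and with $f^0$ for each constraint $\xi_e\le\xi_f$. The conflict graph is bipartite. Its independent sets have at most $q$ elements, and those with $q$ elements correspond to the feasible vectors $\xi$. Assign rationals $x_j$ and $y_j$ to the products so that their sums over such a set are $X$ and $Y-1/2$. Constant terms are spread equally over the $q$ pairs.

*Step 3: the instance.* Let $\kappa=1/(1-\gamma)>1$, $J=q+\sum_j(|x_j|+|y_j|)$ and $\delta=\eta/J^3$, where $\eta>0$ is a sufficiently small rational constant depending on $\gamma$. Set $v_0=1$ and

$$\omega_j=\frac1q+\delta x_j,\qquad v_j=\frac1q+\kappa\delta x_j+\frac{\kappa(\kappa-1)}2\delta^2y_j,\qquad r_j=1+\frac{\omega_j}{v_j}.$$

These numbers are positive and have polynomial length. For nonempty $S$, let $W=\sum_{j\in S}\omega_j$. Then $\Pi(S)\ge1$ exactly when $W^\kappa\ge V(S)$.

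If $0<|S|<q$ and $\sigma=|S|/q$, then $W^\kappa-V(S)=\sigma^\kappa-\sigma+O(\eta/J^2)$. This is negative because $\sigma-\sigma^\kappa=\Omega(1/q)$. If $S$ is feasible and $|S|=q$, Taylor's theorem gives

$$W^\kappa-V(S)=\frac{\kappa(\kappa-1)}2\,\delta^2\Big(X^2-Y+\frac12\Big)+O(\eta\delta^2).$$

The implied constants depend only on $\gamma$. Since $X^2-Y$ is an integer, this expression is nonnegative exactly when $Y\le X^2$. Thus $Z^*\ge1$ exactly when $H$ has an independent set of size $k$. □

## 5 Counting the Solutions of a Parametric Knapsack Problem

By Proposition 6, an exact algorithm must use more than tractability of the linear problem. This section develops the property that we use for space constraints.

Let $U$ be a finite ordered set of items. Item $j$ has an integer weight $a_j$, of either sign, and a profit $p_j(u)$ that is an affine function of $u\in\mathbb R$. Fix an integer $\Lambda\ge\max\{16,\,1+|U|+\sum_j|a_j|\}$, and let $\ell=\lceil\log\Lambda\rceil$.

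To break ties, we call a vector $z\in\mathbb Z^U$ *improving at $u$* if the first nonzero entry of $(p(u)\cdot z,z_1,\dots,z_{|U|})$ is positive. For $z\ne0$, exactly one of $z$ and $-z$ is improving, and which one changes at most once as $u$ increases. If a sum of vectors is improving, then so is one of its terms.

For $Q\subseteq R\subseteq U$, a *move* for $(R,Q)$ is a nonzero integer vector $z$ supported on $R$ such that

$$a\cdot z=0,\qquad z_j\le0\ \text{ for } j\in Q,\qquad z_j\ge0\ \text{ for } j\in R\setminus Q.$$

We call $Q$ *optimal in $R$ at $u$* if no move with entries in $\{-1,0,1\}$ is improving at $u$. Equivalently, after breaking ties, $Q$ is the most profitable subset of $R$ of its weight. Three facts follow from the definition.

- (F1) At each $u$, at most $\Lambda$ sets are optimal in $R$, one for each attainable weight.
- (F2) The values of $u$ at which a given set is optimal in $R$ form an interval.
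- (F3) If $Q$ is optimal in $R$ at $u$ and $R'\subseteq R$, then $Q\cap R'$ is optimal in $R'$ at $u$.

We want to count the sets that are optimal in $U$ at some $u$. Gusfield's argument halves the ground set $\log|U|$ times and loses a polynomial factor each time. We instead halve a small set of exceptional items, and shrink the rest of the ground set much faster by sampling.

### 5.1 Exceptional Items

An optimal set can have improving moves with larger entries, because an item cannot be added or removed twice. We show that a few items account for all such moves of small support.

For an integer $t\ge1$, let $s_t=\lceil\ell/t\rceil+1$. A *$t$-move* is a move with at most $s_t$ nonzero entries, each at most $2^t$ in absolute value. Let $\mathcal P(R,t,k)$ be the family of sets $Q\subseteq R$ for which there are $u$ and $E\subseteq R$ such that

- $Q$ is optimal in $R$ at $u$;
- $|E|\le k$;
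- $E$ meets the support of every $t$-move for $(R,Q)$ that is improving at $u$.

We call $(u,E)$ a *witness*. For $R'\subseteq R$, the pair $(u,E\cap R')$ is then a witness for $Q\cap R'$ in $R'$. Define

$$F(t,k)=\max_{R\subseteq U}|\mathcal P(R,t,k)|.$$

**Lemma 7.** *If $t\ge\log\ell$, then every set that is optimal in $R$ at some $u$ belongs to $\mathcal P(R,t,2^{7t})$.*

*Proof.* Let $Q$ be optimal in $R$ at $u$. Put $K=2^t$ and $L=2K^3\ell^2$. We claim that there are no $L$ improving $t$-moves with pairwise disjoint supports. Given the claim, let $E$ be the union of the supports in a maximal disjoint family. It meets every improving $t$-move, and $|E|\le Ls_t\le4K^3\ell^3\le K^7$, since $K\ge\ell\ge4$.

Suppose that $z^1,\dots,z^L$ contradict the claim. Write $z^l=\sum_{h=1}^Ky^{l,h}$, where $y_j^{l,h}$ is the sign of $z_j^l$ if $|z_j^l|\ge h$ and is zero otherwise. The *signature* of a set $A\subseteq[L]$ is the vector

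$$\Big(a\cdot\sum_{l\in A}y^{l,h}\Big)_{h=1,\dots,K}.$$

Each coordinate is the weight of a subset of $R$ minus the weight of $Q$. So there are at most $\Lambda^K\le2^d$ signatures, where $d=K\ell$.

At least $(L/d)^d=(2Kd)^d$ subsets of $[L]$ have size $d$. Hence at least $(Kd)^d$ of them share a signature. The sunflower lemma of Erdős and Rado (1960) states that, among more than $d!(K-1)^d$ sets of size $d$, there are $K$ whose pairwise intersections all coincide. Removing this common intersection gives disjoint nonempty sets $A_1,\dots,A_K$ with equal signatures.

Taking the subscripts of these sets modulo $K$, define

$$x^\sigma=\sum_{h=1}^K\ \sum_{l\in A_{h+\sigma}}y^{l,h},\qquad \sigma=1,\dots,K.$$

Each $l$ occurs at most once in $x^\sigma$. So $x^\sigma$ has entries in $\{-1,0,1\}$, with the signs required of a move. Equality of the signatures gives $a\cdot x^\sigma=\sum_{l\in A_1}a\cdot z^l=0$. Finally, $\sum_\sigma x^\sigma$ is the sum of the $z^l$ over $l\in A_1\cup\dots\cup A_K$, which is improving. Thus some $x^\sigma$ is an improving move, contrary to the optimality of $Q$. □

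The next lemma is Gusfield's argument, applied to the exceptional items.

**Lemma 8.** *For all positive integers $t$ and $k$, we have $F(t,2k)\le2\Lambda^2F(t,k)$.*

*Proof.* Fix a witness $(u_Q,E_Q)$ for each $Q\in\mathcal P(R,t,2k)$. For each $Q$, we can split $R$ into an initial segment $R_1$ and its complement $R_2$ so that each contains at most $k$ items of $E_Q$. There are at most $\Lambda$ splits. We fix one and count the sets $Q$ that use it.

For $b=1,2$, the part $Q\cap R_b$ belongs to $\mathcal P(R_b,t,k)$. Let $\tau_b$ be the smallest of the finitely many chosen witness values at which this part is optimal in $R_b$. Both parts are optimal at $u_Q$, so by (F2) both are optimal at $\max\{\tau_1,\tau_2\}$.

We can therefore specify $Q$ by an index $b$ attaining this maximum, the part $Q\cap R_b$, and the other part. The first two determine $\tau_b$. By (F1), at most $\Lambda$ choices then remain for the third. This gives at most $2\Lambda F(t,k)$ sets for each split. □

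### 5.2 Sampling

A family of sets *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. We use the lemma of Sauer (1972): a family on $N$ items that shatters no set of size $d$ has at most $\sum_{i<d}\binom Ni$ members.

**Lemma 9.** *The family $\mathcal P(R,t,s_t)$ shatters no set of size $16s_t$.*

*Proof.* Write $s=s_t$. Call $Q\subseteq Y$ *stable in $Y$* if, at some $u$, no $t$-move for $(Y,Q)$ is improving. We first show that the sets stable in $Y$ shatter no set of size $2s$.

Let $X_1,X_2\subseteq Y$ be disjoint sets of size $s$. On each of them, the number of vectors with entries in $\{0,\dots,2^t\}$ exceeds $2^{ts}\ge2^t\Lambda$. Their inner products with $a$ take at most $2^t\Lambda$ values. Subtracting two vectors with the same value gives a nonzero $z^b$ supported on $X_b$, with $a\cdot z^b=0$ and entries at most $2^t$ in absolute value.

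As $u$ increases, the improving sign of each $z^b$ changes at most once. So at most three of the four pairs of signs occur. After negating $z^1$ or $z^2$ if necessary, at least one of the two is improving at every $u$. Suppose that $Q\cap(X_1\cup X_2)$ is the set of negative coordinates of $z^1+z^2$. Then both vectors are $t$-moves for $(Y,Q)$, and $Q$ is not stable. Hence $X_1\cup X_2$ is not shattered.

Now let $X\subseteq R$ have size $16s$. For each $Q\in\mathcal P(R,t,s)$, there is a set $E\subseteq X$ of size $s$ such that $Q\cap(X\setminus E)$ is stable in $X\setminus E$. By Sauer's lemma, the number of intersections $Q\cap X$ is at most

$$\binom{16s}{s}\,2^s\sum_{i\le2s}\binom{16s}{i}\ \le\ (16e)^s\,2^s\,(8e)^{2s}=(2048e^3)^s<2^{16s}.\qquad\square$$

A family that shatters only small sets retains many distinct members on a sparse random sample. This allows us to double $t$ at polynomial cost.

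**Lemma 10.** *If $\log\ell\le t\le\ell$, then $F(t,s_t)\le\Lambda^{O(1)}F(2t,s_{2t})$, with an absolute constant in the exponent.*

*Proof.* Let $\mathcal Q=\mathcal P(R,t,s_t)$, $D=16s_t$, $b=2^{14t}$ and $\rho=b^{-2}$. Form $R'$ by keeping each item of $R$ independently with probability $\rho$. Let $T$ be the number of distinct sets $Q\cap R'$ with $Q\in\mathcal Q$. We bound $\mathbb E[T]$ from both sides.

Identify sets with their incidence vectors $x$. The monomials $x_Y=\prod_{j\in Y}x_j$ span the real functions on $\mathcal Q$. If $|Y|\ge D$, then by Lemma 9 some pattern $\pi\in\{0,1\}^Y$ does not occur. So $\prod_{j\in Y}(x_j-1+\pi_j)$ vanishes on $\mathcal Q$, which expresses $x_Y$ through monomials of lower degree. Hence there is a basis consisting of $|\mathcal Q|$ monomials of degree less than $D$.

The basis monomials with $Y\subseteq R'$ are linearly independent functions of $Q\cap R'$. There are therefore at most $T$ of them, and

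$$\mathbb E[T]\ge\rho^D|\mathcal Q|.$$

By Lemma 7, each $Q\in\mathcal Q$ has a witness $(u_Q,E_Q)$ for membership in $\mathcal P(R,2t,b)$. The probability that $|E_Q\cap R'|>2D$ is at most $(b\rho)^{2D+1}=\rho^D/b\le\rho^D/2$. If this event does not occur, then $Q\cap R'\in\mathcal P(R',2t,2D)$. Thus

$$\mathbb E[T]\le F(2t,2D)+\rho^D|\mathcal Q|/2.$$

Together, the two bounds give $|\mathcal Q|\le2\rho^{-D}F(2t,2D)$. Since $ts_t\le\ell+2t\le3\ell$, we have $\rho^{-D}=\Lambda^{O(1)}$. Since $2D=32s_t\le64s_{2t}$, six applications of Lemma 8 finish the proof. □

**Theorem 11.** *At most $\Lambda^{O(\log\log\Lambda)}$ sets are optimal in $U$ at some $u\in\mathbb R$.*

*Proof.* Let $t_0=\lceil\log\ell\rceil$. By Lemma 7, the number of such sets is at most $F(t_0,2^{7t_0})$. Applying Lemma 8 a total of $7t_0$ times bounds this by $\Lambda^{O(\log\ell)}F(t_0,s_{t_0})$. After $O(\log\ell)$ applications of Lemma 10, we reach a value $t\ge\ell$. There $s_t=2$, so Lemma 9 and Sauer's lemma give $F(t,s_t)\le\Lambda^{32}$. □

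## 6 Space Constraints without Loss of Revenue

### 6.1 Integer Space Requirements

Suppose that the space requirements are positive integers no larger than $\Delta$. We take $\Delta\ge16$ so that the iterated logarithm is positive. We may assume that the capacities are integers no larger than $n\Delta$. For one nest with affine profits $p_j(u)$, let

$$\phi(u)=\max\Big\{\sum_{j\in S}p_j(u):\ w(S)\le c\Big\},\qquad w(S)=\sum_{j\in S}w_j.$$

This function is convex and piecewise linear. To separate the roles of $n$ and $\Delta$, we use a known proximity argument; see Eisenbrand and Weismantel (2020) and Polak et al. (2021).

**Lemma 12.** *The function $\phi$ has at most $n^2\Delta^{O(\log\log\Delta)}$ linear pieces.*

*Proof.* Add $c$ dummy items of weight one and profit zero, and require the total weight to equal $c$. The ratios $p_j(u)/w_j$ comprise at most $n+1$ distinct affine functions. So we can cover the real line by $O(n^2)$ closed intervals, on each of which one ordering of the items has nonincreasing ratios. Fix such an interval. Let $G$ be the longest prefix of its ordering with $w(G)\le c$, so that $0\le c-w(G)<\Delta$.

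For $u$ in the interval, choose a most profitable set $S$ of weight $c$ that minimizes $|S\mathbin\triangle G|$. Process the items of $S\mathbin\triangle G$ with a running total that starts at zero. When the total is at most zero, add the weight of an item of $S\setminus G$. When it is positive, subtract the weight of an item of $G\setminus S$. Once one kind is exhausted, the remaining items move the total monotonically to $c-w(G)$. The total thus stays in $(-\Delta,\Delta]$.

If $|S\mathbin\triangle G|\ge2\Delta$, some total repeats. This gives nonempty sets $A\subseteq G\setminus S$ and $B\subseteq S\setminus G$ of equal weight. By the ordering of the ratios, replacing $B$ by $A$ does not reduce the profit, which contradicts the choice of $S$. Hence $|S\mathbin\triangle G|<2\Delta$.

Among the items of each weight, replace those of $S$ by the same number of earliest items. The profit does not decrease. Let $U$ contain, for each weight, the last $2\Delta$ items in $G$ and the first $2\Delta$ items outside $G$, or all of them if there are fewer. The new set agrees with $G$ outside $U$. Therefore, throughout the interval,

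$$\phi(u)=\sum_{j\in G\setminus U}p_j(u)+\max\Big\{\sum_{j\in Q}p_j(u):\ Q\subseteq U,\ w(Q)=c-w(G\setminus U)\Big\}.$$

The maximum is attained by a set that is optimal in $U$ at $u$. Since $|U|\le4\Delta^2$ and $w(U)\le4\Delta^3$, Theorem 11 applies with $\Lambda=9\Delta^3$. □

The method of Eisner and Severance (1976) finds one maximizer for each piece of such a function on a given interval. It intersects two known supporting lines, solves the problem at their intersection, and recurses when it finds a higher line. The number of problems solved is linear in the number of pieces. Here each is a knapsack problem, which dynamic programming solves in $O(n^2\Delta)$ operations.

**Theorem 13.** *Under space constraints with positive integer requirements no larger than $\Delta$, an optimal assortment can be obtained from a linear program with $1+m$ variables and $mn^2\Delta^{O(\log\log\Delta)}$ constraints. Constructing and solving it takes $\mathrm{poly}(m,n)\,\Delta^{O(\log\log\Delta)}$ operations.*

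*Proof.* In nest $i$, use the profits $v_{ij}(r_{ij}-u)$. Let $\mathcal A_i$ contain $\emptyset$ and one maximizer for each piece of $\phi$ on $[0,r_{\max}]$. These lists are feasible, and Lemma 12 bounds their size. Apply Theorem 3 to an optimal assortment with $\theta=\alpha_i=1$, and then apply Lemma 1. □

### 6.2 Arbitrary Space Requirements

For arbitrary requirements, we round the large ones and treat the small ones greedily. All of the error then falls on the capacity.

**Theorem 14.** *Consider space constraints with arbitrary positive requirements, and let $\epsilon\in(0,1/16]$. In $\mathrm{poly}(m,n)\,(1/\epsilon)^{O(\log\log(1/\epsilon))}$ operations, we can find an assortment with expected revenue at least $Z^*$ that uses at most $(1+\epsilon)c_i$ units of space in each nest $i$.*

*Proof.* Fix a nest, discard the products that do not fit, and scale the capacity to one. Let $k=\lceil2/\epsilon\rceil$. Call product $j$ *large* if $w_j>1/k$ and *small* otherwise. Give each large product the rounded weight $w_j'=\lfloor k^2w_j\rfloor\in[k,k^2]$. For $b\in\{0,\dots,k^2\}$ and $u\in[0,r_{\max}]$, define two sets.

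- $Q_b(u)$ is a most profitable set of large products with rounded weight at most $b$.
- $G_b(u)$ is obtained by ordering the small products of positive profit by nonincreasing ratio of profit to space. It is the shortest prefix using at least $1-b/k^2$ units of space, or the whole sequence if there is no such prefix.

The set $Q_b(u)$ has at most $k$ products, so it uses at most $(b+k)/k^2$ units of space. The set $G_b(u)$ uses at most $1-b/k^2+1/k$. Their union uses at most $1+2/k\le1+\epsilon$.

Let $S^*$ be feasible, and let $b$ be the rounded weight of its large products. These products are no more profitable than $Q_b(u)$. The small products of $S^*$ use at most $1-b/k^2$ units of space, so they are no more profitable than $G_b(u)$. Hence $p(Q_b(u)\cup G_b(u),u)\ge p(S^*,u)$.

For fixed $b$, with ties broken by index, $G_b(u)$ changes $O(n^2)$ times as $u$ increases. By Lemma 12 with $\Delta=k^2$, we can choose $Q_b(u)$ to change $n^2k^{O(\log\log k)}$ times. Merging the two sequences of changes for each $b$ lists all the unions. Add $\emptyset$, and apply Theorem 3 with $\theta=\alpha_i=1$, followed by Lemma 1. □

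## 7 Pricing and a Shared Capacity

Suppose that each product can be offered at one of at most $B$ prices. Each price has its own positive revenue and preference weight, and the space requirement does not depend on the price. Suppose also that, in addition to the capacities $c_i$, all nests together may use at most $C$ units of space.

**Theorem 15.** *If the space requirements are positive integers no larger than $\Delta$, then an optimal assortment and optimal prices can be obtained from one linear program. Its size, and the number of operations needed to construct it, are $\mathrm{poly}(m,n,B)\,\Delta^{O(\log\log\Delta)}$.*

*Proof.* Following Gallego and Topaloglu (2014), regard each pair of a product and a price as a separate item. For fixed $u$, the most profitable price of a product does not depend on the other products, and it changes at most $B-1$ times as $u$ increases. So $[0,r_{\max}]$ splits into at most $nB$ intervals, on each of which a nest has an ordinary parametric knapsack problem. Let $\mathcal A_i$ contain $\emptyset$ and the lists of Section 6.1 for all these intervals and all integer capacities up to $c_i\le n\Delta$.

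Let $(S_1^*,\dots,S_m^*)$ be optimal. Apply Theorem 3 to the lists for the capacities $w(S_i^*)$. It shows that some combination is optimal and respects the shared capacity.

To find it, we use a dynamic program over the nests, as in Feldman and Topaloglu (2015). We may assume that $C$ is an integer no larger than $mn\Delta$. Minimize $z$ subject to $v_0z\ge y_{1,C}$, $y_{m+1,b}=0$ and

$$y_{i,b}\ \ge\ V_i(S)^{\gamma_i}(R_i(S)-z)+y_{i+1,\,b-w(S)}$$

for all $i\in[m]$, $b\in\{0,\dots,C\}$ and $S\in\mathcal A_i$ with $w(S)\le b$.

For fixed $z$, the smallest possible $y_{1,C}$ is the maximum of $\sum_iV_i(S_i)^{\gamma_i}(R_i(S_i)-z)$ over the combinations that respect the shared capacity. Thus $z$ is feasible exactly when it is at least the expected revenue of each such combination. At the optimal $z$, a combination attaining the maximum has expected revenue $z$. □

## 8 Conclusions and Extensions

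We have shown that a factor of $\alpha$ for linear objectives becomes $(1+\epsilon)\alpha^\gamma$ under the nested logit model, and that neither the exponent nor the factor $1+\epsilon$ can be improved in general. Under space constraints, we obtain the full optimal revenue, either when the requirements are integers of moderate size or when a small amount of extra space is available.

Theorem 11 also covers several constraints in a nest. Suppose that there are $q$ linear constraints, with integer coefficients $a_{hj}$ at most $\Delta$ in absolute value, and that $\emptyset$ is feasible. Give product $j$ the weight $\sum_{h=1}^qa_{hj}(n\Delta+1)^{h-1}$. Two sets have equal weight exactly when they have equal left sides in all $q$ constraints. So the most profitable feasible set, after breaking ties, is optimal in the sense of Section 5. Lists of size $\Lambda^{O(\log\log\Lambda)}$, with $\Lambda=n+(n\Delta+1)^q$, therefore give an optimal assortment. This includes simultaneous cardinality and space constraints.

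Our counting bound is asymptotic and its constants are large. The algorithms do not use these constants, since their effort depends on the actual number of breakpoints, but we have not tested them numerically. We have not shown that the exponent $\log\log\Delta$ is necessary, nor settled whether the assortment problem has a pseudo-polynomial algorithm. Finally, Lemma 2 relies on $\gamma_i\le1$, so our results do not cover larger dissimilarity parameters.
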